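# The cost of disjoint partition sets in the duality bound method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The duality bound method certifies a lower bound for a partly convex program by partitioning the domain of the $n$ nonconvex variables into convex sets, although an overlapping cover would serve as well. We ask what disjointness costs. Let the data be continuous, let the domain be a simplex or a rectangle of fixed dimension $n$, and suppose that $K$ overlapping convex sets certify a bound. Then $O(K^n)$ hyperplanes cut the domain into $O(K^{n^2})$ cells that certify the same bound, with constants depending only on $n$. In the worst case, $\Omega(K^n)$ hyperplanes and $\Omega(K^n)$ disjoint convex sets are necessary. For $n=2$ the worst-case number of sets is $\Theta(K^2)$; for $n\ge 3$ its exponent remains open. On a convex body that is not a polytope, no bound in terms of $K$ exists.

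**Key words:** Partly convex programming, Branch and bound, Lagrangian duality, Convex covers, Reverse convex programming.

## 1. Introduction

A partly convex program can be solved by branching on the nonconvex variables only, with the Lagrangian dual as the bounding problem. This method was developed by Ben-Tal et al. (1994) and Dür and Horst (1997), and its convergence was studied further by Dür (2001), Thoai (2002) and Tuy (2005). In Thoai's version, the algorithm starts from a simple set, such as a simplex or a rectangle, and may divide it into arbitrary disjoint convex sets.

The resulting bound is valid as soon as the sets cover the domain. Covers are also what duality provides: each multiplier vector disposes of a region, and the regions of different multipliers overlap. If $K$ overlapping convex sets certify a bound, how many disjoint ones are needed? It is not evident that any function of $K$ suffices, since the sets may be curved and their overlaps arbitrarily thin.

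We know of no earlier answer. The convergence order estimates of Kannan and Barton (2018) lead to bounds that depend on the tolerance and on regularity constants. Finite branch and bound algorithms are known for concave minimization over polytopes (Locatelli and Thoai, 2000). Programs with several reverse convex constraints can be solved by enumeration (Ueing, 1972; Hillestad and Jacobsen, 1980), but this does not bound the size of a partition. Hildebrand and Göß (2024) obtain polynomially large decompositions for such constraints when the pairwise intersections of their boundaries lie in given hyperplanes.

On the geometric side, Jeffs and Novik (2019) shrink convex covers to covers by polytopes, without bounding their complexity. Bukh and Jeffs (2022) obtain polygons with $6^K K!$ vertices in total for the harder planar problem of preserving all intersection patterns, and leave higher dimensions open. Complements of unions of convex sets are studied by Keller and Perles (2025).

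In this article we show that, for continuous data on a polytope of fixed dimension with a bounded number of faces, the cost of disjointness is polynomial in $K$. It does not depend on the functions or on the tolerance. The worst-case number of branching hyperplanes has the exact order $K^n$, as does the worst-case number of overlapping simplices. The worst-case number of disjoint convex sets lies between the orders $K^n$ and $K^{n^2}$, and has the order $K^2$ in the plane.

Section 2 fixes the notation. Upper and lower bounds are proved in Sections 3 and 4. Section 5 draws conclusions for reverse convex programs.

## 2. Preliminaries

We consider the problem

$$
v^*=\inf\{F(x,y):\ G_i(x,y)\le 0\ (i=1,\dots,m),\ x\in X,\ y\in Y\}. \tag{P}
$$

Here $X\subset\mathbb R^n$ and $Y\subset\mathbb R^p$ are nonempty compact convex sets, and $X$ has interior points. The functions $F$ and $G_i$ are continuous on $X\times Y$ and convex in $y$. If (P) is infeasible, then $v^*=+\infty$. Put

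$$
\varphi(x,\lambda)=\min_{y\in Y}\Big\{F(x,y)+\sum_{i=1}^m\lambda_iG_i(x,y)\Big\},\qquad
\mu(S)=\sup_{\lambda\ge0}\ \inf_{x\in S}\varphi(x,\lambda).
$$

The duality bound $\mu$ is monotone: $R\subset S$ implies $\mu(R)\ge\mu(S)$. The algorithm starts with $X$. In each iteration it divides a current set with the smallest bound into convex sets, and it deletes the sets whose bound is at least the best objective value found.

A *partition* of $X$ is a finite family of compact convex sets with union $X$ whose interiors are nonempty and pairwise disjoint. Since the data are continuous, taking closures does not change $\mu$. Our lower bounds therefore apply also to sets that are disjoint in the literal sense. A *hyperplane branching* obtains a partition by repeatedly cutting one set into two by a hyperplane.

**DEFINITION 1.** Let $t\in\mathbb R\cup\{+\infty\}$. A compact convex set $S\subset X$ is *$t$-deletable* if $\mu(S)\ge t$. We denote by

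- $\kappa(t)$ the least number of $t$-deletable sets that cover $X$;
- $\sigma(t)$ the least number of $t$-deletable $n$-simplices that cover $X$;
- $\pi(t)$ the least size of a partition into $t$-deletable sets;
- $\tau(t)$ the least size of such a partition obtained by a hyperplane branching;
- $h(t)$ the least number of hyperplanes whose arrangement cuts $X$ into $t$-deletable cells.

Clearly $\kappa\le\pi\le\tau$. By monotonicity, $h(t)$ is also the least number of different hyperplanes in a branching that ends with $t$-deletable sets. The minimax theorem and compactness give $\kappa(t)<\infty$ for $t<v^*$.

Every run of the algorithm whose lower bound has reached $t$ has generated at least $\pi(t)$ sets. Conversely, if the algorithm follows a branching that attains $\tau(t)$, its lower bound reaches $t$ within $\tau(t)-1$ divisions.

## 3. Upper bounds

We begin with two geometric lemmas. The map $\theta$ in the first proof is the one familiar from the nerve theorem for convex covers (see, e.g., Bauer et al., 2023). A direct count of its simplices gives the order $K^{n+1}$, and a rank argument removes one factor $K$.

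**LEMMA 1.** *Let $X$ be an $n$-dimensional polytope with $f$ nonempty faces, including $X$ itself. Let $X$ be the union of compact convex sets $C_1,\dots,C_K$. Then $X$ is the union of at most $(n+1)!\,(fK)^n$ simplices of dimension $n$, each contained in some $C_i$.*

*Proof.* For a nonempty index set $I$, put $C_I=\bigcap_{i\in I}C_i$. For every face $\Phi$ with $\Phi\cap C_I\ne\emptyset$, fix a point $q(I,\Phi)\in\Phi\cap C_I$. If $\Phi\cap C_I=\emptyset$, then $\max_{i\in I}\operatorname{dist}(\cdot,C_i)$ has a positive minimum on $\Phi$. Hence there is $\delta>0$ such that $\Phi\cap C_I\neq\emptyset$ whenever a subset of $\Phi$ of diameter less than $\delta$ meets every $C_i$, $i\in I$.

Triangulate $X$ by simplices of diameter less than $\delta$. Give each vertex $v$ a *type* $(i(v),\Phi(v))$, where $v\in C_{i(v)}$ and $\Phi(v)$ is the smallest face containing $v$. There are at most $fK$ types.

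For a simplex $T$ of the triangulation, let $I(T)$ be the set of indices of its vertices, and let $\Phi(T)$ be the smallest face containing $T$. Then

$$q_T=q(I(T),\Phi(T))$$

is defined and depends only on the types of the vertices of $T$. A *flag* of a $d$-simplex $T$ is a chain of faces $T_0\subset\dots\subset T_d=T$ with $\dim T_j=j$. Every $I(T_j)$ contains the index of the vertex $T_0$, so

$$
\operatorname{conv}\{q_{T_0},\dots,q_{T_d}\}\subset C_{i(T_0)}. \tag{1}
$$

We work in the vector space of functions from $\mathbb R^n$ to the field with two elements, identifying functions that agree almost everywhere. Let $[a_0,\dots,a_n]$ be the indicator function of $\operatorname{conv}\{a_0,\dots,a_n\}$. For each $n$-simplex $T$ of the triangulation, put

$$
g_T=\sum_{\text{flags of }T}[q_{T_0},\dots,q_{T_n}].
$$

Let $\theta:X\to X$ send the barycentre of every $T$ to $q_T$ and be affine on the simplices of the barycentric subdivision. It maps each face of $X$ into itself. The linear homotopy from $\theta$ to the identity therefore keeps the boundary in the boundary, and $\theta$ has Brouwer degree one at every interior point. Almost every point of $X$ thus has an odd number of preimages, that is,

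$$
\sum_T g_T=1_X. \tag{2}
$$

Next we bound the dimension of the span of the $g_T$. For any $n+2$ points, the indicator functions of the convex hulls obtained by omitting one point sum to zero. To see this, map an $(n+1)$-simplex affinely so that its vertices go to these points. The preimage of almost every point is empty or is a segment ending in two different facets.

Apply this identity to the points $0,q_{T_0},\dots,q_{T_n}$ and sum over the flags of $T$. For $j<n$, the terms that omit $q_{T_j}$ cancel in pairs, because the other members of a flag leave exactly two choices for $T_j$. What remains is

$$
g_T=\sum_{R\text{ facet of }T}c_R,\qquad c_R=\sum_{\text{flags of }R}[0,q_{R_0},\dots,q_{R_{n-1}}].
$$

The function $c_R$ depends only on the types of the $n$ vertices of $R$. So the $g_T$ span a space of dimension at most $(fK)^n$.

Choose a basis among the $g_T$. By (2), $1_X$ is a sum of at most $(fK)^n$ of them. The corresponding $T$ have $(n+1)!$ flags each, and the full-dimensional simplices (1) of these flags cover almost all of $X$. Being closed, they cover $X$. □

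**LEMMA 2.** *Let $D_1,\dots,D_N$ be compact convex subsets of $Q=[0,1]^2$ whose interiors relative to $Q$ cover $Q$. Then $Q$ has a partition into $O(N^2)$ trapezoids or triangles, each contained in some $D_i$.*

*Proof.* All interiors are taken relative to $Q$. Let $D_0$ and $D_{N+1}$ be the bottom and top edges of $Q$. For $i\ne j$ with $D_i\cap D_j\ne\emptyset$, fix a rightmost point $q_{ij}$ of this intersection. We sweep the line $x_1=s$ from $s=0$ to $s=1$.

A *chain* at $s$ consists of indices $0=i_0,i_1,\dots,i_r,i_{r+1}=N+1$, the inner ones in $\{1,\dots,N\}$, and *walls* $w_0,\dots,w_r$. The wall $w_l$ is a segment in $D_{i_l}\cap D_{i_{l+1}}$ that starts on the line and ends strictly to its right. We regard walls as graphs of affine functions. By convexity, the region between $w_{l-1}$ and $w_l$ lies in $D_{i_l}$.

A chain is *reduced* if its indices are distinct, its walls start at strictly increasing heights, and each $w_l$ ends at $q_{i_li_{l+1}}$. We alternate between two steps.

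*Reduction.* Given a chain at $s$, choose $s<s'<s''$ such that all walls are defined on $(s,s'')$ and their order there, including ties, is constant. Keep $w_0$ and the two outer indices. For $1\le l\le r$, keep $i_l$ and $w_l$ only if $w_l$ lies strictly above all earlier walls on $(s,s'')$.

If $w_l$ is kept and $w_k$ is the previous kept wall, then $w_{l-1}\le w_k<w_l$ on this interval. So the region between $w_k$ and $w_l$ lies in $D_{i_l}$. The last kept wall runs along the top edge, because $w_r$ does. Thus the kept walls partition the strip $s\le x_1\le s'$ as required, and on $(s,s'')$ each lies in the sets of its two neighbouring indices.

At $s'$, as long as some index occurs twice, delete one copy and everything between the copies. Then replace each wall that is new or has a new neighbour by the segment from its point at $s'$ to the appropriate $q_{ij}$. This point lies to the right of $s'$, so we obtain a reduced chain at $s'$.

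*Advance.* From a reduced chain, move to the first $s$ at which a wall ends or two adjacent walls meet. If $s=1$, stop. Otherwise make the following repairs.

(a) Suppose that an index $i$ occurs in the chain and $D_i$ has no point to the right of $s$. Consider the vertical segment between its two walls. By connectedness there are distinct indices $j_1,\dots,j_u$ such that the ends of the segment lie in $\operatorname{int}D_{j_1}$ and $\operatorname{int}D_{j_u}$, respectively, and consecutive interiors meet on the segment. Replace $i$ by $j_1,\dots,j_u$.

(b) Suppose that a wall ends at $s$ although both of its sets extend further. Insert between its two indices an index $j$ such that $\operatorname{int}D_j$ contains the end point.

At every junction so created, both sets extend to the right of $s$, and they have a common point on the line that is interior to one of them. A short new wall can therefore start there. All other walls continue, and we again have a chain at $s$. The first chain is obtained by applying the construction in (a) to the left edge of $Q$.

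Case (a) occurs at most once for each index, and case (b) at most once for each pair. Indeed, each can occur at only one value of $s$, and the indices of a reduced chain are distinct. Hence there are $O(N^2)$ insertions of indices, and no more deletions than insertions.

Every round inserts or deletes an index: if no wall ends, then two adjacent walls cross, and the later one is not kept. So the sweep reaches $s=1$.

The pieces of the partition are the regions swept by an index while its two walls remain unchanged. Walls are created, dropped or redirected only beside an inserted or deleted index. Each insertion or deletion thus starts a bounded number of pieces. □

We can now compare the numbers in Definition 1.

**THEOREM 1.** *Let $X$ be a polytope with $f$ nonempty faces, and let $K=\kappa(t)<\infty$. Then*

$$
\sigma(t)\le (n+1)!\,(fK)^n,\qquad h(t)\le(n+1)\,\sigma(t),\qquad \pi(t)\le\tau(t)\le (h(t)+1)^n .
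$$

*In particular, for a simplex or a rectangle, $\sigma(t)$ and $h(t)$ are $O(K^n)$, and $\pi(t)$ and $\tau(t)$ are $O(K^{n^2})$, with constants depending only on $n$.*

*Proof.* The first inequality follows from Lemma 1 and monotonicity.

For the second, take the hyperplanes spanned by the facets of the simplices in a smallest cover. An interior point of a cell of their arrangement lies in one of the simplices, and then the whole cell does.

Finally, take $h=h(t)$ hyperplanes with $t$-deletable cells, and keep cutting a current set by one of them that meets its interior. This branching ends with the cells of the arrangement. Their number is at most $\sum_{j\le n}\binom hj\le(h+1)^n$.

A simplex has $f=2^{n+1}-1$, and a rectangle has $f=3^n$. □

**THEOREM 2.** *Let $n=2$, let $X$ be a polygon with $e$ edges, and let $K=\kappa(t)<\infty$. Then $\pi(t)\le c\,(K+e)^2$ with an absolute constant $c$.*

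*Proof.* Let $C_1,\dots,C_K$ be a $t$-deletable cover. We may assume that $X\subset Q$. For $\eta>0$, take the closed $\eta$-neighbourhoods of the $C_i$. Add the $e$ outer closed halfplanes of the edges of $X$, shifted slightly away from $X$. If the shift is small enough, the interiors of these $K+e$ sets cover the plane.

Apply Lemma 2 to their intersections with $Q$, and intersect the pieces with $X$. This gives a partition of $X$ into at most $c(K+e)^2$ polygons, each in the $\eta$-neighbourhood of some $C_i$.

Let $\eta\to0$. By the Blaschke selection theorem, along a subsequence the number of polygons is constant and each converges to a compact convex subset of some $C_i$. The limits cover $X$ and have disjoint interiors. Those with nonempty interior form the required partition. □

**REMARK 1.** Paterson and Yao (1990) show that, for $N$ segments with disjoint relative interiors, $O(N\log N)$ successive straight cuts divide the plane into regions whose interiors meet no segment. For a triangle or a rectangle, the pieces in Theorem 2 have a bounded number of edges. Applying this result to their boundaries gives $\tau(t)=O(K^2\log(K+1))$ for $n=2$.

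Small covers arise naturally when the data are concave in $x$, as in bilinear programs.

**COROLLARY 1.** *Let $F$ and the $G_i$ be concave in $x$. Suppose that multiplier vectors $\lambda^1,\dots,\lambda^K\ge0$ satisfy*

$$
\min_{x\in X}\ \max_{1\le j\le K}\varphi(x,\lambda^j)\ge t. \tag{3}
$$

*Then $\kappa(t)\le K$. Hence, if $X$ is a polytope, the bounds of Theorem 1, and for $n=2$ of Theorem 2, hold with this $K$.*

*Proof.* Each $\varphi(\cdot,\lambda^j)$ is continuous and concave. The sets $\{x\in X:\varphi(x,\lambda^j)\ge t\}$ are therefore $t$-deletable, and by (3) they cover $X$. □

**REMARK 2.** The left side of (3) is the master bound of generalized Benders decomposition with $K$ optimality cuts (Geoffrion, 1972). In this setting a suitable branching can be computed without knowing $t$.

For $|I|\le n+1$, let $q(I,\Phi)$ maximize the concave function $\min_{j\in I}\varphi(\cdot,\lambda^j)$ on $\Phi$. These convex programs resemble the reversed subproblems of Ueing (1972), and their solutions are admissible in Lemma 1 for every $t$ satisfying (3). Each simplex (1) with $d=n$ is determined by a sequence of $n+1$ types. Branching on the facet hyperplanes of all these candidate simplices therefore reaches the master bound with $O(K^{n(n+1)})$ sets, for fixed $n$ and $f$.

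## 4. Lower bounds

We say that a halfspace *separates* two points if it contains exactly one of them. The first lemma turns a cover into a program.

**LEMMA 3.** *Let nonempty closed convex sets $C_1,\dots,C_m$, $m\ge2$, cover $X$. Let $W\subset\operatorname{int}X$ be a nonempty finite set, each point of which lies in exactly one $C_i$, and call this index $i$ its colour. Then there is an infeasible Problem (P) with $p=0$, $F=0$ and $m$ concave constraint functions such that, for every $t>0$:*

*(i) $\kappa(t)\le m$;*

*(ii) for all sufficiently small $v\in\mathbb R^n$, no $t$-deletable set contains points $z+v$ and $z'+v$ with $z,z'\in W$ of different colours.*

*Proof.* Let $d>0$ be the least distance from a point of $W$ to a set $C_i$ not containing it. Put

$$G_i(x)=d/4-\operatorname{dist}(x,C_i).$$

Since $G_i=d/4$ on $C_i$, the problem is infeasible and $\mu(C_i\cap X)=+\infty$. This proves (i).

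Let $\|v\|\le d/2$, and let $z,z'$ have different colours. Each $C_i$ is at distance at least $d/2$ from one of the points $z+v$ and $z'+v$. So $G_i(z+v)+G_i(z'+v)\le0$ for all $i$. For every $\lambda\ge0$, the Lagrangian is then nonpositive at one of the two points. Hence $\mu(S)\le0$ for every $S$ containing both. □

The next construction uses the same convex sets on $k$ facets of a polytope simultaneously. Each additional dimension then multiplies the number of points by $k$ and adds only $O(k)$ sets.

**LEMMA 4.** *For every $n\ge1$ there are integers $\alpha_n,\beta_n\ge1$ with the following property. For each $k\ge2$ there are distinct points $z_1,\dots,z_M\in\mathbb R^n$, where $M=k^n$, and nonempty closed convex sets $C_1,\dots,C_L$ covering $\mathbb R^n$, where $L\le\alpha_nk$, such that:*

*(i) $z_j$ lies in exactly one of the sets, namely the set $C_l$ with $1\le l\le k$ and $l\equiv j \pmod k$;*

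*(ii) every closed halfspace separates at most $\beta_n$ of the pairs $z_j,z_{j+1}$.*

*Proof.* For $n=1$, take $z_j=j$, and let $C_l$ consist of the points at least as close to $z_l$ as to any other $z_j$. Then $\alpha_1=\beta_1=1$.

Let $n\ge2$, and let points $z'_j$ and sets $C'_1,\dots,C'_{L'}$ be given in $\mathbb R^{n-1}$. Choose an $(n-1)$-simplex $\Delta$ containing all $z'_j$ in its interior. For $u=1,\dots,k$, put

$$
b_u=(u,u^2,\dots,u^n),\qquad H_u=\{x:\ 2ux_1-x_2\le u^2\}.
$$

The point $b_u$ lies on $\partial H_u$ and in the interior of every other $H_{u'}$. Let $P$ be the intersection of the $H_u$ with a simplex containing all $b_u$ in its interior. Then $P$ has at most $k+n+1$ facets, and $b_u$ lies in the relative interior of the facet $P_u=P\cap\partial H_u$. Fix $a\in\operatorname{int}P$.

Any $n+1$ of the points $b_u$ are affinely independent. So there are disjoint open balls $B_u$ centred at $b_u$ such that no hyperplane meets more than $n$ of them. Choose affine bijections $\psi_u:\mathbb R^{n-1}\to\partial H_u$ such that

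$$\Sigma_u=\psi_u(\Delta)\subset B_u\cap\operatorname{relint}P_u.$$

The new cover consists of the following sets.

1. The sets $C_l=\operatorname{conv}\big(\{a\}\cup\bigcup_u\psi_u(C'_l\cap\Delta)\big)$ for $l\le L'$.
2. The outer closed halfspaces of the facets of $P$.
3. The convex hulls of $a$ with each facet of $P$ other than $P_1,\dots,P_k$.
4. The convex hulls of $a$ with each set $P_u\cap E$, where $E$ is one of the $n$ outer closed halfspaces of $\Sigma_u$ within $\partial H_u$.

Every boundary point of $P$ lies in some $\Sigma_u$ or in a base used in 3 or 4. So the sets 1, 3 and 4 cover $P$, and the sets 2 cover the rest of $\mathbb R^n$. Their number is at most $L'+(n+1)(k+2)$, and we may take $\alpha_n=\alpha_{n-1}+2(n+1)$.

For small $\delta>0$, the new points are

$$
\delta a+(1-\delta)\psi_u(z'_j),
$$

ordered first by $u$ and then by $j$. The points of the $u$-th group lie in $B_u$.

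A new point is interior to $P$, and the ray from $a$ through it leaves $P$ in $\operatorname{relint}\Sigma_u$. Hence it lies in none of the sets 2, 3 and 4. Since $a$ and the other simplices $\Sigma_{u'}$ lie in $\operatorname{int}H_u$, we have

$$C_l\cap\partial H_u=\psi_u(C'_l\cap\Delta).$$

So $\psi_u(z'_j)$ lies in exactly one of the sets 1, the one with the colour of $z_j'$. The new point lies in that set by convexity. For small $\delta$ it lies in no other, because the sets are closed. As $k$ divides the group size $k^{n-1}$, this proves (i).

Now consider a closed halfspace. Its boundary meets at most $n$ of the balls. By induction it separates at most $\beta_{n-1}$ consecutive pairs within each corresponding group, and it separates none within the other groups.

Among the pairs joining consecutive groups, at most $2n$ involve one of these balls. If any other such pair is separated, then $b_u$ and $b_{u+1}$ lie strictly on opposite sides of the boundary. This happens at most $n$ times, since a nonconstant affine function restricts to a nonzero polynomial of degree at most $n$ on the curve $(u,\dots,u^n)$. Thus (ii) holds with $\beta_n=n\beta_{n-1}+3n$. □

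The following estimate is of a kind known for Davenport–Schinzel sequences with few blocks (see Sharir and Agarwal, 1995). We include a short proof.

**LEMMA 5.** *Let $r\ge1$ and $A_1,\dots,A_N\subset\{0,\dots,b-1\}$. Suppose that for no $i\ne j$ are there $r$ pairwise disjoint intervals, each meeting both $A_i$ and $A_j$. Then*

$$
\sum_{i=1}^N|A_i|\le2^r\big(N+b\,\lceil\log_2b\rceil^r\big).
$$

*Proof.* Split each $A_i$ into disjoint *chunks* of $2^r$ elements and a remainder of fewer than $2^r$ elements. It suffices to show that there are at most $b\lceil\log_2b\rceil^r$ chunks.

Given a chunk, take the smallest dyadic interval $I_1$ containing it. Both halves of $I_1$ meet the chunk. Retain the elements in a half that contains at least half of them, and repeat. After $r$ steps we have nested dyadic intervals $I_1,\dots,I_r$, and some element $e$ is still retained.

Call $(e,|I_1|,\dots,|I_r|)$ the *signature* of the chunk. It determines the intervals $I_l$, and hence their halves not containing $e$. These $r$ halves are pairwise disjoint, and each meets the chunk.

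Two chunks with the same signature share the element $e$, so they come from different sets $A_i$. This contradicts the hypothesis. The number of chunks is therefore at most the number of signatures, which is at most $b\lceil\log_2b\rceil^r$. □

**THEOREM 3.** *For every $n\ge1$ there are $c_n>0$ and $K_n$ such that the following holds for every $X$ and every $K\ge K_n$. There is an infeasible Problem (P) on $X$ with $p=0$, $F=0$ and at most $K$ concave constraint functions such that, for every $t>0$,*

$$
\kappa(t)\le K\qquad\text{and}\qquad \min\{\sigma(t),h(t),\pi(t),\tau(t)\}\ge c_nK^n .
$$

*Proof.* Apply Lemma 4 with $k=\lfloor K/\alpha_n\rfloor$, and move the points into $\operatorname{int}X$ by an invertible affine map. Lemma 3 gives a problem with $\kappa(t)\le K$. Consecutive points have different colours, so no $t$-deletable set contains two consecutive points.

A $t$-deletable simplex containing $z_j$ misses $z_{j+1}$. One of its $n+1$ defining halfspaces then separates this pair. By Lemma 4(ii),

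$$(n+1)\beta_n\,\sigma(t)\ge M-1.$$

For the remaining bounds, translate all points by a small vector so that they avoid the given hyperplanes, or the boundaries of the given partition sets. Lemma 3(ii) and Lemma 4(ii) still apply. In an arrangement with $t$-deletable cells, consecutive points lie in different cells. Hence

$$\beta_n\,h(t)\ge M-1.$$

Finally, let $S_1,\dots,S_N$ be a partition into $t$-deletable sets. Divide the sequence of points into $b=k^{n-1}$ consecutive blocks of $k$ points. The colours within a block are distinct, so $S_i$ contains at most one point of each block. Let $A_i$ be the set of blocks that $S_i$ meets. Then $\sum_i|A_i|=M$.

For $i\neq j$, some closed halfspace contains $S_i$ and misses $\operatorname{int}S_j$. It separates a consecutive pair within every interval of blocks that meets both $A_i$ and $A_j$. Thus Lemma 5 applies with $r=\beta_n+1$, and

$$
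N\ge 2^{-r}k^n-k^{n-1}\lceil (n-1)\log_2k\rceil^r .
$$

For large $k$ this is at least $2^{-r-1}k^n$. Since $\tau\ge\pi$, the theorem follows. □

So the orders of $\sigma$ and $h$ in Theorem 1, and the order of $\pi$ in Theorem 2, are the best possible. The assumption that $X$ is a polytope cannot be dropped either.

**THEOREM 4.** *Suppose that $X$ is not a polytope. For every $N$ there is a Problem (P) on $X$ with $p=0$, $F=0$ and two concave constraint functions such that $\kappa(1)\le2$ and $\pi(1)>N$.*

*Proof.* The set $X$ has infinitely many extreme points. Each has arbitrarily small relative neighbourhoods that are *caps*, that is, intersections of $X$ with open halfspaces. For large $M$, choose $M$ pairwise disjoint caps and a point of $\operatorname{int}X$ in each.

Colour the caps with 1 and 2. Let $C_1$ be $X$ minus the caps of colour 2, and let $C_2$ be $X$ minus the caps of colour 1. These compact convex sets cover $X$, and Lemma 3 gives a problem with $\kappa(1)\le2$.

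Suppose that $\pi(1)\le N$. Translate the points slightly so that they avoid the boundaries of the partition sets. Then a family of at most $N^2$ closed halfspaces separates every two points of different colours. The colour of a point is thus a function of its memberships in these halfspaces.

Halfspaces cut out at most $(M+1)^{n+1}$ subsets of $M$ points in $\mathbb R^n$, and this family of subsets is unchanged by translation. So at most

$$(M+1)^{(n+1)N^2}\,2^{2^{N^2}}$$

colourings have $\pi(1)\le N$. For large $M$ this is less than $2^M$. □

## 5. Conclusions

For continuous data on a simplex or a rectangle of fixed dimension, any bound certified by $K$ overlapping convex sets is also certified by a hyperplane branching of size polynomial in $K$. The worst-case number of different hyperplanes is of order $K^n$. For $n\ge3$ we have not determined the worst-case exponent of $\pi$ or $\tau$, which lies between $n$ and $n^2$.

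For reverse convex programs the number $K$ is bounded in advance. This gives a quantitative form of the finite termination result of Thoai (2002), for a suitably chosen branching.

**THEOREM 5.** *Let $p=0$ and $m\ge1$, let $X$ be a simplex or a rectangle in $\mathbb R^n$, and let $F,G_1,\dots,G_m$ be continuous and quasiconcave. Assume one of the following:*

*(i) $t<v^*$;*

*(ii) $t=v^*=+\infty$;*

*(iii) $t=v^*<+\infty$, all the functions are concave, and $F+\rho\max\{0,G_1,\dots,G_m\}\ge v^*$ on $X$ for some $\rho\ge0$.*

*Then there is a hyperplane branching with $O(m^n)$ different hyperplanes under which the lower bound of the algorithm reaches $t$ within $O(m^{n^2})$ iterations. The constants depend only on $n$. In case (ii), the order $m^n$ of the number of hyperplanes cannot be improved.*

*Proof.* By Theorem 1, it suffices for the upper bounds to show that $\kappa(t)\le m+1$.

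In case (i), the compact set $\{x\in X:F(x)\le t\}$ contains no feasible point. So there is $\delta>0$ with $\max_iG_i\ge\delta$ on it. The convex sets

$$\{x\in X:F(x)\ge t\}\quad\text{and}\quad\{x\in X:G_i(x)\ge\delta\},\ i=1,\dots,m,$$

then cover $X$. The first has duality bound at least $t$, as $\lambda=0$ shows, and the others have bound $+\infty$.

In case (ii), the last $m$ sets alone cover $X$ for small $\delta>0$. In case (iii), apply Corollary 1 to $\lambda=0$ and to $\rho$ times the $m$ unit vectors.

The final assertion follows from Theorem 3. □
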